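# The Smallest Monotone Systems with Two Matrix-Vector Products for ℓ₁-Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun (2012) rewrote the ℓ₁-norm minimization problem with an $m\times n$ matrix $A$ as a system of $n$ nonsmooth equations. To be monotone, their system needs a parameter that depends on $A$. We ask how few unknowns a continuous monotone reformulation can have if it must work for every $A$ and may use, per evaluation, only one product with $A$ and one with $A^T$, in a fixed order. For $3\le m\le n$, a nonzero observation vector and a positive regularization parameter, the answer is exactly $m+n-2$. The lower bound allows arbitrary continuous operations between the products, and an explicit system attains it. If the product with $A$ comes first, at least $2n-2$ unknowns are needed.

## 1. Introduction

The subject of this paper is the problem

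$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\rho\|x\|_1,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$

We fix $m,n\ge3$, $b\ne0$ and $\rho>0$, and let $A$ vary. In compressed sensing $m$ is much smaller than $n$, and in deblurring $m=n$. In both, $A$ is often available only through its products with vectors.

One approach is to rewrite (1.1) as a continuous monotone equation and apply a projection method [1, 2], which needs neither derivatives nor a Lipschitz constant. Xiao et al. [3] derived a system of $2n$ equations for this purpose. Wu and Sun [4] identified two costs of that approach, the number of matrix-vector products and the doubled dimension. They proposed a system of $n$ equations, which can be written as

$$H^\tau(x)\triangleq x-S_{\tau\rho}\big(x-\tau A^T(Ax-b)\big)=0,\tag{1.2}$$

where $S_t$ is soft thresholding at level $t$. An evaluation takes two products. However, $H^\tau$ is guaranteed to be monotone only when $\tau$ is small relative to $A$. Information about $A$, which the projection method does not need, is thus needed to set up the equation.

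Other systems avoid this requirement by spending more. Augmented Lagrangians [5] give two-product systems that are monotone for every $A$. The primal one has $2n$ unknowns (see Dhingra et al. [6]), and the dual one has $m+n$. A device of He [7] and of Solodov and Tseng [8] keeps $n$ unknowns but uses four products. This suggests a question: *how small can a monotone system for (1.1) be if it uses two products and knows nothing else about $A$?*

We answer it in the model of Definition 2.3, which permits arbitrary continuous operations before, between and after the two products. If $A^T$ is applied first, the least number of unknowns is exactly $m+n-2$. If $A$ is applied first, as in [3, 4], it lies between $2n-2$ and $2n$. Hence the minimum is $m+n-2$ whenever $m\le n$. In this model no system has all three of the following: $n$ unknowns, two products, and validity for every $A$. Any two of them can be had.

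The closest lower bounds known to us concern minimal lifting. Ryu [9] introduced this notion, Malitsky and Tam [10] determined it for sums of monotone operators, and Aragón-Artacho et al. [11] treated primal-dual splittings. Those results count copies of the underlying space in schemes built from resolvents and linear combinations, and they range over all monotone operators. Our bounds count scalar unknowns, allow nonlinear schemes, and use only instances of (1.1) with fixed $b$ and $\rho$. We borrow from oracle complexity [12] the idea of changing a matrix in directions that have not been queried.

Section 2 states the model and collects auxiliary facts. Section 3 constructs the smallest system and proves the lower bounds. Section 4 treats systems that have more information about $A$ and applies the bounds to compressed sensing and image restoration.

We write $[v]$ for the linear span of a vector $v$, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The symbol $\Delta$ denotes the difference of a quantity between two points. A map $F$ is monotone if $\langle\Delta F,\Delta u\rangle\ge0$ for all pairs of points.

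## 2. Preliminaries

A vector $x^*$ solves (1.1) if and only if its residual $y^*=b-Ax^*$ satisfies

$$A^Ty^*\in\rho\,\partial\|x^*\|_1.\tag{2.1}$$

All solutions have the same residual, namely the projection of $b$ onto $\{y:\|A^Ty\|_\infty\le\rho\}$ (see, e.g., [13]). Taking the inner product of (2.1) with $x^*$ gives

$$\langle y^*,b-y^*\rangle=\rho\|x^*\|_1.\tag{2.2}$$

Since $b\neq0$, it follows that $y^*\ne0$ and $\langle y^*,b\rangle>0$.

The next proposition is known in substance; see [7, 8] and Zhao and Li [14].

**Proposition 2.1.** *The map $(I+\tau A^TA)H^\tau$ is monotone for every $\tau>0$. The map $H^\tau$ is monotone if $0<\tau\|A\|^2\le4$.*

*Proof.* Write $H=H^\tau$. Since $S_{\tau\rho}$ is firmly nonexpansive, $\langle\Delta H-\tau A^TA\Delta x,\Delta x-\Delta H\rangle\ge0$. Equivalently,

$$\langle\Delta H,\Delta x\rangle+\tau\langle A\Delta H,A\Delta x\rangle\ge\|\Delta H\|^2+\tau\|A\Delta x\|^2.$$

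This is the first claim. For the second, use $\langle A\Delta H,A\Delta x\rangle\le\|A\Delta x\|^2+\frac14\|A\Delta H\|^2$. □

**Remark 2.2.** Some restriction on $\tau$ is necessary. Let $A^TA=\mathbf 1\mathbf 1^T$ and $\tau=1$. On the nonempty open set where only the first coordinate survives thresholding, the Jacobian $J$ of $H^\tau$ satisfies $\langle Jd,d\rangle=5-n$ for $d=(2,-1,\dots,-1)^T$. This is negative for $n\ge6$. So the value $\min_i1/(A^TA)_{ii}$ used in the proof of [4, Proposition 2.3] is too large in general, although that proposition is true.

**Definition 2.3.** Let $B$ stand for $A$ (the *primal order*) or for $A^T$ (the *dual order*), and let $l\times k$ be its size. A *two-product system with $N$ unknowns* consists of an order, continuous maps

$$p:\mathbb R^N\to\mathbb R^k,\qquad q:\mathbb R^N\times\mathbb R^l\to\mathbb R^l,\qquad G:\mathbb R^N\times\mathbb R^l\times\mathbb R^k\to\mathbb R^N,$$

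and an arbitrary map $X$ from the domain of $G$ to $\mathbb R^n$. These maps may depend on $b$ and $\rho$, but not on $A$. For $u\in\mathbb R^N$ put

$$r=Bp(u),\qquad s=B^Tq(u,r),\qquad F_A(u)=G(u,r,s).\tag{2.3}$$

The system is *valid for $A$* if $F_A$ is monotone, $F_A$ has a zero, and $X(u,r,s)$ solves (1.1) at every zero $u$. It is *universal* if it is valid for every $A\in\mathbb R^{m\times n}$.

Continuity cannot be dropped, because the subgradient of least norm is a monotone map with $n$ unknowns and two products.

The saddle operator of the primal augmented Lagrangian [5, 6] is

$$F_A(x,v)=\big(A^T(Ax-b)+\sigma,\ v-\sigma\big),\qquad \sigma=x+v-S_\rho(x+v).\tag{2.4}$$

It satisfies $\langle\Delta F_A,\Delta u\rangle=\|A\Delta x\|^2+\|\Delta v-\Delta\sigma\|^2+\langle\Delta\sigma,\Delta S_\rho(x+v)\rangle\ge0$, and its zeros are the pairs $(x^*,A^Ty^*)$. It is therefore a universal system in the primal order with $2n$ unknowns.

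We need two lemmas on general maps. The first is a standard application of Minty's argument [15].

**Lemma 2.4.** *Let $F$ be continuous and monotone on $\mathbb R^N$. If finitely many points $u_i$ satisfy $\langle F(u_i)-F(u_j),u_i-u_j\rangle=0$ for all $i,j$, then $F(\sum\mu_iu_i)=\sum\mu_iF(u_i)$ for all convex weights $\mu_i$. In particular, the zero set of $F$ is convex.*

*Proof.* Put $\bar u=\sum\mu_iu_i$ and $\bar F=\sum\mu_iF(u_i)$. The hypothesis gives $\sum\mu_i\langle F(u_i),u_i\rangle=\langle\bar F,\bar u\rangle$. Hence, for all $u$,

$$\langle F(u)-\bar F,u-\bar u\rangle=\sum\mu_i\langle F(u)-F(u_i),u-u_i\rangle\ge0.$$

Take $u=\bar u+td$ with $d$ arbitrary, divide by $t$, and let $t\downarrow0$. □

**Lemma 2.5.** *Let $W$ be a Euclidean space of dimension at least two. Let $\Gamma:W\to\mathbb R^N$ be continuous, with $\Gamma(0)=0$ and a bounded zero set. Suppose that for every $d\in\mathbb R^N$ there is a unit vector $\xi\in W$ such that $\langle\Gamma(w),d\rangle$ depends only on $\langle w,\xi\rangle$. Then $\Gamma$ is linear and injective.*

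*Proof.* Let $\langle\Gamma(w),d\rangle=\alpha(\langle w,\xi\rangle)$ with $\alpha\not\equiv0$. Since $\Gamma$ does not vanish identically on $\xi^\perp$, there is $d'$ such that $\langle\Gamma(w),d'\rangle=\beta(\langle w,\xi'\rangle)$ with $\beta\not\equiv0$ and $\xi'\notin[\xi]$.

On the plane spanned by $\xi$ and $\xi'$, use the coordinates $t=\langle w,\xi\rangle$ and $t'=\langle w,\xi'\rangle$. The hypothesis for $d+d'$ gives

$$\alpha(t)+\beta(t')=\gamma(ct+c't').$$

Here $cc'\ne0$, because neither $\alpha$ nor $\beta$ is constant. Setting $t'=0$, and then $t=0$, shows that $\gamma$ is additive. Being continuous, it is linear, and so is $\alpha$. Thus $\Gamma$ is linear. Its kernel is bounded, hence trivial. □

## 3. Reformulations and Their Dimension

We begin with the construction. Its unknown is $u=(z,v)\in b^\perp\times\mathbb R^{n-1}$, and we identify this space isometrically with $\mathbb R^{m+n-2}$. Let $P$ be the orthogonal projection onto $b^\perp$, and write $\hat x=(x_1,\dots,x_{n-1})^T$.

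**Algorithm 3.1** (evaluation of $F_A$ at $u=(z,v)$).

*Step 1.* Set $y=b/\|b\|^2+z$ and compute $g=A^Ty$.

*Step 2.* Find the root $\lambda_0$ of

$$\varphi(\lambda)=\lambda-\|y\|^2-\rho\sum_{i<n}\max\{|v_i+g_i|-\rho\lambda,\,0\}.$$

Set $\lambda=\max\{\lambda_0,|g_n|/\rho\}$ and

$$x_i=S_{\rho\lambda}(v_i+g_i)\quad(i<n),\qquad x_n=\frac{g_n\,\varphi(\lambda)}{\rho^2\lambda}.$$

*Step 3.* Compute $Ax$ and return

$$F_A(u)=\big(P(Ax+\lambda y),\ v-\hat x\big),\qquad X=x/\lambda^2.\tag{3.1}$$

**Remark 3.2.** (i) The function $\varphi$ is piecewise linear with slopes at least one. So its root is unique, satisfies $\lambda_0\ge\|y\|^2\ge\|b\|^{-2}$, and is locally Lipschitz in $(y,v,g)$. Sorting finds it, and the work outside the two products is $O(m+n\log n)$.

(ii) The starting point is the dual augmented Lagrangian system $(y-b+Ax,\ v-x)$ with $x=S_\rho(v+A^Ty)$. One unknown is removed by normalizing $\langle y,b\rangle=1$, as in gauge duality [16]. Another is removed by recovering $x_n$ from $\|x\|_1$. The choice of $\lambda$ preserves monotonicity under both changes.

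**Theorem 3.3.** *Algorithm 3.1 defines a universal system in the dual order with $m+n-2$ unknowns. For every $A$, the maps $F_A$ and $X$ are locally Lipschitz in $u$.*

*Proof.* The regularity follows from Remark 3.2(i). Put $w=v-\hat x$. We claim that Step 2 gives the unique pair $(x,\lambda)$ with

$$\lambda=\|y\|^2+\rho\|x\|_1,\qquad \sigma\triangleq g+(w,0)\in\rho\lambda\,\partial\|x\|_1.\tag{3.2}$$

The first $n-1$ coordinates of the inclusion say that $x_i=S_{\rho\lambda}(v_i+g_i)$. The equation then reads $\rho|x_n|=\varphi(\lambda)$. The last coordinate says that $|g_n|\le\rho\lambda$, with $g_n=\rho\lambda\operatorname{sign}x_n$ if $x_n\neq0$. Thus $\lambda\ge\lambda_0$ and $\lambda\ge|g_n|/\rho$, with at least one equality, and $x_n$ is as in Step 2. These steps are reversible, so the claim holds.

Take two points, and let $\bar y$ and $\bar\lambda$ be the averages of $y$ and $\lambda$ over them. Since $\Delta z=\Delta y\perp b$ and $\Delta g=A^T\Delta y$,

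$$\langle\Delta F_A,\Delta u\rangle=\|\Delta w\|^2+\langle\Delta\sigma,\Delta x\rangle+\langle\Delta(\lambda y),\Delta y\rangle.$$

Adding the two subgradient inequalities from (3.2) gives

$$\langle\Delta\sigma,\Delta x\rangle\ge\rho\,\Delta\lambda\,\Delta\|x\|_1=\Delta\lambda\,\big(\Delta\lambda-2\langle\bar y,\Delta y\rangle\big).$$

Moreover, $\Delta(\lambda y)=\bar\lambda\Delta y+\bar y\Delta\lambda$ and $\|\bar y\|^2\le\bar\lambda$. Therefore

$$\langle\Delta F_A,\Delta u\rangle\ge\bar\lambda\|\Delta y\|^2-\Delta\lambda\langle\bar y,\Delta y\rangle+(\Delta\lambda)^2\ge\tfrac12\big(\bar\lambda\|\Delta y\|^2+(\Delta\lambda)^2\big)\ge0.$$

If $F_A(u)=0$, then $w=0$ and $Ax+\lambda y=\beta b$ for some $\beta$. Taking the inner product with $y$ and using (3.2) gives $\beta=\lambda^2$. Hence $x/\lambda^2$ has residual $y/\lambda$ and satisfies (2.1).

Conversely, let $x^*$ solve (1.1). Put $\lambda=1/\langle y^*,b\rangle$, $y=\lambda y^*$, $x=\lambda^2x^*$ and $v=\hat x$. Then $\langle y,b\rangle=1$, and (3.2) follows from (2.1) and (2.2). Since $Ax+\lambda y=\lambda^2b$, this point is a zero. □

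We turn to the lower bounds. The next lemma shows that, at a zero, the two products must be spent on a solution and on its residual.

**Lemma 3.4.** *Let a two-product system be valid for all matrices near $A$, and let $F_A(u)=0$. Let $x$ and $y$ be the vectors multiplied by $A$ and $A^T$ in (2.3), and let $x^*=X(u,r,s)$. Then $x^*\in[x]$. If the system is universal, or if $A^Ty^*=\rho\mathbf 1$, then also $y^*\in[y]$.*

*Proof.* Take any nonzero $a\perp y$ and $w\perp x$. The matrix $A+taw^T$ gives the same two products at $u$. So $x^*$ solves (1.1) for this matrix when $|t|$ is small, and for all $t$ if the system is universal. Its residual is $y^*-t\langle w,x^*\rangle a$. The coefficient of $t^2$ in (2.2) must vanish, so $\langle w,x^*\rangle=0$.

Now (2.1) gives $\|A^Ty^*+t\langle a,y^*\rangle w\|_\infty\le\rho$ for the same values of $t$. Under either additional hypothesis, this forces $\langle a,y^*\rangle=0$. □

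We use the following test matrices. Let $\mathcal Y$ be the open ball $\{y:\langle y,b-y\rangle>0\}$. For $y\in\mathcal Y$ put

$$\theta=\langle y,b-y\rangle/\rho,\qquad c=(b-y)/\theta,\tag{3.3}$$

so that $\langle c,y\rangle=\rho$. If $A$ has columns $c+a_i$ with $a_i\perp y$, then $A^Ty=\rho\mathbf 1$. By (2.1), the set

$$\Big\{x\ge0:\ \sum x_i=\theta,\ \sum x_ia_i=0\Big\},$$

if nonempty, is the solution set, and $y$ is the residual. Fix linearly independent $a,a'\perp y$.

- For nonempty $I\subset\{1,\dots,n\}$, define $A_I$ by $a_i=0$ for $i\in I$ and $a_i=a$ otherwise. Its solutions are nonzero and supported in $I$.
- For $0<t<1$, define $A(y,t)$ by $a_1=(1-t)a'$, $a_2=-ta'$ and $a_i=a$ for $i\ge3$. Its only solution is $\theta(te_1+(1-t)e_2)$.

**Lemma 3.5.** *Let a two-product system be valid near every $A_I$, and let $u_i$ be a zero of $F_{A_{\{i\}}}$. Then $F_A(u_i)=0$ whenever $Ae_i=c$ and $A^Ty=\rho\mathbf 1$. Moreover, $u_1,\dots,u_n$ are affinely independent.*

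*Proof.* By Lemma 3.4, the vectors multiplied at $u_i$ are nonzero multiples of $e_i$ and $y$. This gives the first claim.

If the $u_i$ are affinely dependent, Radon's argument gives disjoint nonempty sets $I,J$ and a point $u$ in the convex hulls of both $\{u_i\}_{i\in I}$ and $\{u_i\}_{i\in J}$. By the first claim and Lemma 2.4, $u$ is a zero of both $F_{A_I}$ and $F_{A_J}$.

At $u$, the matrices $A_I$ and $A_J$ multiply the same vector. In the primal order this vector is $p(u)$. In the dual order, $[p(u)]=[y]$ by Lemma 3.4, so the first products agree and so do the values of $q$. By Lemma 3.4, the span of this vector contains two nonzero solutions with disjoint supports, which is impossible. □

Now consider a universal system, and a zero $u_0$ for a matrix $A_0$ whose solutions are nonzero. Write

$$p_0=p(u_0),\qquad r_0=B_0p_0,\qquad q_0=q(u_0,r_0),\qquad s_0=B_0^Tq_0.$$

Both $p_0$ and $q_0$ are nonzero by Lemma 3.4. We call $u_0$ *regular* if $p^{-1}([p_0])$ has no interior points near $u_0$ and $q^{-1}([q_0])$ has no interior points near $(u_0,r_0)$.

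Call a line $\Lambda$ through the origin *exceptional for $p$* if $p^{-1}(\Lambda\setminus\{0\})$ has an interior point, and likewise for $q$. These preimages are disjoint for different lines, so only countably many lines are exceptional. If $[p_0]$ is not exceptional for $p$ and $[q_0]$ is not exceptional for $q$, then $u_0$ is regular.

The following lemma is the main step. It says that at a regular zero, the system depends linearly on its second product.

**Lemma 3.6.** *Let $u_0$ be a regular zero of a universal system. Let $W=p_0^\perp$, and let $\Pi$ be the orthogonal projection onto $W$. There is an injective linear map $C:W\to\mathbb R^N$ with the following properties.*

(i) *If $Bp_0=r_0$, then $F_A(u_0)=C(B^Tq_0-s_0)$.*

(ii) *If $p(u)\notin[p_0]$ and $q(u,r)\notin[q_0]$ for some $r$, then $C^T(u-u_0)\in[\Pi p(u)]$.*

*Proof.* For $w\in W$ put $\Gamma(w)=G(u_0,r_0,s_0+w)$. If $Bp_0=r_0$, then $B^Tq_0-s_0\in W$ and $F_A(u_0)=\Gamma(B^Tq_0-s_0)$. Every $w\in W$ arises in this way, from

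$$B_w=B_0+q_0w^T/\|q_0\|^2.$$

Let $A_w$ be the corresponding matrix $A$. To prove (i), we check the hypotheses of Lemma 2.5.

*The zero set of $\Gamma$ is bounded.* Let $\Gamma(w)=0$, so that $u_0$ is a zero for $A_w$. We apply Lemma 3.4 to $A_0$ and $A_w$.

In the primal order, the two objective functions agree on $[p_0]$, and this line contains a solution for each matrix. So the solution for $A_0$ on this line is also a solution for $A_w$. Its residual is $\alpha q_0$, where $\alpha\neq0$ does not depend on $w$. Thus $\|\alpha(s_0+w)\|_\infty\le\rho$.

In the dual order, both residuals lie on $[p_0]$, where $A_w^T$ and $A_0^T$ agree. Each is the point nearest to $b$ in $\{y\in[p_0]:\|A_0^Ty\|_\infty\le\rho\}$, so they are the same vector $y^*$. By (2.2), the solution $\beta q_0$ for $A_w$ has $|\beta|>0$ independent of $w$. Also $\beta(s_0+w)=b-y^*$. In both orders, $w$ is bounded.

*Each $\langle\Gamma,d\rangle$ depends on one linear form.* Choose open balls $U\ni u_0$ and $R\ni r_0$ such that $p^{-1}([p_0])$ has no interior point in $U$ and $q^{-1}([q_0])$ has none in $U\times R$. For each ball $R'$ in a countable base of $R$, the set $\{u\in U:q(u,R')\subset[q_0]\}$ is closed in $U$ and has empty interior. By Baire's theorem, a dense set of points $u\in U$ have both of the following properties:

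$$p(u)\notin[p_0],\qquad q(u,r)\notin[q_0]\ \text{ for a dense set of }r\in R.\tag{3.4}$$

Fix a unit vector $d$. Choose points $u_j\to u_0$ satisfying (3.4), with $(u_j-u_0)/\|u_j-u_0\|\to d$. Put $p_j=p(u_j)$ and $\xi_j=\Pi p_j/\|\Pi p_j\|$. After passing to a subsequence, $\xi_j\to\xi$.

Let $w,h\in W$ with $h\perp\xi$. We have $B_wp_j\to r_0$ and $\langle\xi_j,p_j\rangle\ne0$. By (3.4), there are vectors $a_j\to0$ such that, for large $j$,

$$B_j=B_w+a_j\xi_j^T,\qquad r_j=B_jp_j,\qquad q_j=q(u_j,r_j)$$

satisfy $q_j\notin[q_0]$. Choose $c_j$ with $\langle c_j,q_0\rangle=0$ and $\langle c_j,q_j\rangle=1$. Put $h_j=h-\langle h,\xi_j\rangle\xi_j$. Then $h_j\to h$, and $h_j$ is orthogonal to $p_0$ and $p_j$.

For the matrix $B_j+c_jh_j^T$, monotonicity between $u_j$ and $u_0$ reads

$$\big\langle G(u_j,r_j,B_j^Tq_j+h_j)-G(u_0,r_0,B_j^Tq_0),\ u_j-u_0\big\rangle\ge0.$$

The vectors $c_j$ are unbounded, but they do not appear in this inequality. Dividing by $\|u_j-u_0\|$ and passing to the limit gives $\langle\Gamma(w+h)-\Gamma(w),d\rangle\ge0$. Replacing $(w,h)$ by $(w+h,-h)$ gives equality. So $\langle\Gamma(w),d\rangle$ depends only on $\langle w,\xi\rangle$. Lemma 2.5 now proves (i), with $C=\Gamma$.

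For (ii), choose $B$ with $Bp_0=r_0$ and $Bp(u)=r$. Choose $a\perp q(u,r)$ with $\langle a,q_0\rangle=1$. For any $h$ orthogonal to $p_0$ and $p(u)$, adding $ah^T$ to $B$ leaves $F_A(u)$ unchanged and adds $Ch$ to $F_A(u_0)$. By monotonicity, $\langle Ch,u-u_0\rangle$ is bounded above on this subspace of vectors $h$. Hence it vanishes there, which is (ii). □

**Theorem 3.7.** *Every universal system in the dual order has $N\ge m+n-2$.*

*Proof.* Choose $y\in\mathcal Y$ such that $[y]$ is not exceptional for $p$. Choose $t\in(0,1)$ such that $[te_1+(1-t)e_2]$ is not exceptional for $q$. Let $u_0$ be a zero for $A_0=A(y,t)$. By Lemma 3.4, these two lines are $[p_0]$ and $[q_0]$, so $u_0$ is regular. Let $C:y^\perp\to\mathbb R^N$ be given by Lemma 3.6, and let $u_1,\dots,u_n$ be as in Lemma 3.5.

Fix $i\in\{1,\dots,n\}$ and $w\in y^\perp$. The vectors $e_i$ and $q_0$ are linearly independent, and $c-A_0e_i\perp y$. So we can add to $A_0$ a matrix with range in $y^\perp$ to obtain a matrix $A$ with

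$$A^Ty=\rho\mathbf 1,\qquad Ae_i=c,\qquad Aq_0=s_0+w.$$

Then $F_A(u_i)=0$ and $F_A(u_0)=Cw$. Monotonicity gives $\langle Cw,u_0-u_i\rangle\ge0$. Since $w$ is arbitrary, $C^T(u_i-u_0)=0$.

Thus $n$ affinely independent points lie in an affine subspace of dimension $N-(m-1)$. Therefore $N-m+1\ge n-1$. □

**Theorem 3.8.** *Every universal system in the primal order has $N\ge2n-2$.*

*Proof.* Choose $\bar y,y\in\mathcal Y$ spanning different lines, neither exceptional for $q$. Choose $t\in(0,1)$ such that $[te_1+(1-t)e_2]$ is not exceptional for $p$. A zero $\bar u$ for $A(\bar y,t)$ is then regular. We mark the objects attached to it with bars.

Let $c$ and $\theta$ be given by (3.3) for $y$. For $g\in W=e_1^\perp$ put

$$A^g=ce_1^T+yg^T/\|y\|^2.$$

Then $A^ge_1=c$ and $(A^g)^Ty=\rho e_1+g$. If $\|g\|_\infty<\rho$, the only solution is $\theta e_1$, with residual $y$. Choose affinely independent $g_1,\dots,g_n\in W$ with $\|g_i\|_\infty<\rho$. Let $u_i$ be a zero for $A^{g_i}$, with first product $r_i$. Lemma 3.4 gives $[p(u_i)]=[e_1]$ and $[q(u_i,r_i)]=[y]$.

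We first show that each $u_i$ is regular. For $u$ near $u_i$ we have $p(u)\notin[\bar p]$ and $q(u,r_i)\notin[\bar q]$. If also $p(u)\in[e_1]$, then Lemma 3.6(ii) at $\bar u$ gives $\bar C^T(u-\bar u)\in[\bar\Pi e_1]$. This confines $u$ to a proper affine subspace, because $\bar C^T$ has rank $n-1\ge2$. So $p^{-1}([e_1])$ has no interior points near $u_i$. The condition on $q$ holds by the choice of $y$.

Apply Lemma 3.6 at $u_i$, absorbing into $C$ the nonzero factor between $q(u_i,r_i)$ and $y$. We obtain injective linear maps $C_i:W\to\mathbb R^N$ with

$$F_{A^g}(u_i)=C_i(g-g_i)\qquad\text{for all }g\in W.\tag{3.5}$$

Put $L_i(u)=C_i^T(u-u_i)$. For $u$ near $\bar u$ we have $p(u)\notin[e_1]$ and $q(u,\bar r)\notin[y]$. By Lemma 3.6(ii), all the vectors $L_i(u)$ then lie on one line through the origin.

Let $\ell_j$ and $\ell_j'$ be the coordinates of $L_1$ and $L_i$. The polynomial identities $\ell_1'\ell_j=\ell_1\ell_j'$ hold near $\bar u$, hence everywhere. The $\ell_j$ have independent linear parts, so $\ell_2$ is nonzero on a dense subset of the hyperplane $\ell_1=0$. Therefore $\ell_1'$ vanishes on this hyperplane, and $\ell_1'=\beta_i\ell_1$ for a constant $\beta_i$. It follows that $L_i=\beta_iL_1$ and $C_i=\beta_iC_1$, with $\beta_i\ne0$.

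Since $L_i(u_i)=0$, all the $u_i$ lie in the affine subspace $\{L_1=0\}$, which has dimension $N-n+1$. The values (3.5) lie in the range of $C_1$, so they are orthogonal to all differences of these points. Hence Lemma 2.4 applies to $F_{A^g}$ and $u_1,\dots,u_n$.

Suppose that $\sum\mu_iu_i=0$ and $\sum\mu_i=0$ with $\mu\neq0$. Applying Lemma 2.4 to the normalized positive and negative parts of $\mu$ gives $\sum\mu_iF_{A^g}(u_i)=0$. By (3.5),

$$\sum\mu_i\beta_i(g-g_i)=0\qquad\text{for all }g\in W.$$

Thus $\sum\mu_i\beta_i=0$ and $\sum\mu_i\beta_ig_i=0$, contrary to the affine independence of the $g_i$. So the $u_i$ are affinely independent, and $N-n+1\ge n-1$. □

Theorems 3.3, 3.7 and 3.8, together with (2.4), give the main result.

**Theorem 3.9.** *Let $b\ne0$ and $\rho>0$. If $3\le m\le n$, the least number of unknowns of a universal two-product system for (1.1) is exactly $m+n-2$. If $m>n\ge3$, it lies between $2n-2$ and $2n$.*

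## 4. Applications to Compressed Sensing and Image Restoration

In applications one may know a bound on $\|A\|$, or be willing to spend more products. Proposition 2.1 gives $n$ unknowns in either case. The next two propositions show that, under the stated assumptions, this is within one of the minimum.

**Proposition 4.1.** *Let $L>n\rho^2/\|b\|^2$. A two-product system that is valid for all $A$ with $\|A\|^2\le L$ has $N\ge n-1$.*

*Proof.* Take $y=(1-\varepsilon)b$ in (3.3), so that $c=\rho b/((1-\varepsilon)\|b\|^2)$. If $\varepsilon>0$ and $\|a\|$ are small, then $\|A_I\|^2<L$ for every $I$. Now apply Lemma 3.5. □

**Proposition 4.2.** *Let $F_A(u)\in\mathbb R^N$ and $X_A(u)\in\mathbb R^n$ be jointly continuous in $(A,u)$, however they are computed. Suppose that every $F_A$ is monotone and that $X_A$ maps its zeros to solutions of (1.1). Suppose also that every matrix has a neighborhood on which the maps $F_A$ all have a zero in one fixed ball. Then $N\ge n-1$.*

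*Proof.* Choose $c$ with $\langle c,b\rangle>\rho$ and put $A_*=c\mathbf 1^T$. Zero is not a solution for $A_*$. For small $\varepsilon>0$ and $\omega$ in the unit sphere of $\mathbf 1^\perp$, put $A_\omega=c(\mathbf 1+\varepsilon\omega)^T$. By (2.1), solutions for $A_\omega$ are supported where $\omega_i$ is largest. So solutions for $A_\omega$ and $A_{-\omega}$ are orthogonal.

Each $F_{A_\omega}$ has a zero of norm at most some $K$ that is independent of $\omega$ and $\varepsilon$. For $\delta>0$, the continuous strongly monotone map $F_{A_\omega}+\delta I$ has a unique zero $u_\delta(\omega)$. Monotonicity gives $\|u_\delta(\omega)\|\le K$. Boundedness and uniqueness imply that $u_\delta$ is continuous in $\omega$.

Suppose that $N\le n-2$. The Borsuk–Ulam theorem [17] says that a continuous map from the $(n-2)$-sphere to $\mathbb R^{n-2}$ identifies two antipodal points. So $u_\delta(\omega)=u_\delta(-\omega)$ for some $\omega$. Letting $\delta\to0$ along a subsequence, we find $\omega$ and a common zero $u$ of $F_{A_\omega}$ and $F_{A_{-\omega}}$ with $\|u\|\le K$. Then $\langle X_{A_\omega}(u),X_{A_{-\omega}}(u)\rangle=0$.

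Now let $\varepsilon\to0$ along a subsequence. We obtain a zero $u_*$ of $F_{A_*}$ with $X_{A_*}(u_*)=0$, a contradiction. □

The four-product system of Proposition 2.1 satisfies these assumptions, because its zeros are the solutions and $\rho\|x^*\|_1\le\|b\|^2/2$. Table 1 collects the bounds.

**Table 1:** Least number of unknowns of a continuous monotone system for (1.1), for $m,n\ge3$.

| Access to $A$ | Lower bound | Upper bound |
|---|---|---|
| Two products, $A^T$ first | $m+n-2$ | $m+n-2$, by (3.1) |
| Two products, $A$ first | $2n-2$ | $2n$, by (2.4) |
| Two products and a norm bound as in Proposition 4.1 | $n-1$ | $n$, by (1.2) |
| Four or more products, under the assumptions of Proposition 4.2 | $n-1$ | $n$, by Proposition 2.1 |

For the compressed sensing dimensions used in [4], $m=1024$ and $n=4096$, the smallest universal two-product system has 5118 unknowns. One that applies $A$ first needs at least 8190. For image restoration with $m=n$, every universal two-product system needs at least $2n-2$ unknowns. There, the halving of the dimension in [4] rests almost entirely on knowing the scale of $A$.

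Since $X$ in (3.1) is continuous, any method whose iterates converge to a zero of (3.1) produces points converging to a solution of (1.1). We have run no numerical experiments and make no claim about running times. The small gaps in Table 1 remain open, as does the question of whether three products allow a universal system with $n$ unknowns.
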